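\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algoruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}

\newcommand{\Vm}{V_{\max}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}

\title{Transported Dynamic Policy Programming:\\ Averaging Errors at the Speed of Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic policy programming (DPP) averages the errors of its Bellman backups, but it converges at the rate $1/k$, whereas value iteration converges at the rate $\gamma^k$. We show that averaging need not slow convergence. We introduce transported DPP (TDPP), which needs no tuning and whose stationary policy has $\ell_\infty$-norm performance loss at most $6\gamma^k\Vm+(2+o(1))\frac{\gamma}{1-\gamma}\frac{B_k}{k}$ after $k$ backups. Here $B_k$ is the largest norm of a partial sum of the errors, and the errors are arbitrary. The rate $\gamma^k$ and the constant $2$ are both optimal. When a nonincreasing bound on the average accumulated error is known, we determine the minimax loss exactly, at every round, over all randomized methods that back up bounded functions. We also prove componentwise and $\ell_p$-norm bounds with a geometrically small remainder for a rescaled DPP recursion.
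\end{abstract}

\noindent\textbf{Keywords:} approximate dynamic programming, error propagation, reinforcement learning, Markov decision processes, minimax lower bounds.

\section{Introduction}

When a Markov decision process is large, or known only through a simulator, each Bellman backup is computed with some error $\epsilon_k$. A performance-loss bound describes how these errors affect the final policy. For approximate value iteration (AVI) the bound depends on the individual norms $\|\epsilon_k\|$, so it does not vanish even when the errors are independent and centered \citep{BT96}.

\citet{Azar12} introduced \emph{dynamic policy programming} (DPP), whose loss depends instead on the accumulated errors $E_k=\epsilon_1+\dots+\epsilon_k$. Write $H=1/(1-\gamma)$ for the horizon and $B_k=\max_{j\le k}\|E_j\|$. With the best choice of temperature, and up to a shift of the index, their main theorem gives
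\begin{equation}\label{eq:dpp}
\|Q^*-Q^{\pi_k}\|=O\bigg(\frac{H^2\Vm}{k}+\frac Hk\sum_{j\le k}\gamma^{k-j}\|E_j\|\bigg)
=O\bigg(\frac{H^2\Vm}{k}+\frac{H^2B_k}{k}\bigg).
\end{equation}
The best bound of this kind that we know of is due to \citet{Vieillard20}. For the closely related KL-regularized value iteration, with vanishing regularization weight and assuming that the inexact backups are bounded by $\Vm$, it reads
\begin{equation}\label{eq:kl}
\|Q^*-Q^{\pi_k}\|\le\frac{4H\Vm}{k}+\frac{2H\|E_k\|}{k}.
\end{equation}
Both bounds contain a term of order $1/k$ even when there is no error. Entropy regularization restores a geometric rate, but the known bounds then involve moving averages, which do not vanish under noise, and they are again quadratic in $H$. This is usually described as a trade-off between the speed of convergence and the tolerance to errors \citep{Kozuno19,Vieillard20}.

In this paper we remove the trade-off. We construct a method, \emph{transported DPP} (TDPP), which satisfies
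\begin{equation}\label{eq:main}
\|Q^*-Q^{\pi_k}\|\le 6\gamma^k\Vm+\Big(2+70\sqrt{H/k}\Big)\frac{\gamma HB_k}{k}
\end{equation}
at every round and for every sequence of errors. It knows neither the size of the errors nor the number of rounds. We then show that the exponent of the first term and the leading constant of the second are the best possible. In fact, if the average errors are known to satisfy $\|E_j\|/j\le b_j$ for a positive nonincreasing sequence $(b_j)$, the minimax loss after $k$ backups is exactly
\[
2\gamma\bigg[\gamma^k\Vm+\sum_{j=1}^k\gamma^{k-j}\min\{\Rm,b_j\}\bigg].
\]

Section~\ref{sec:prelim} fixes the notation and the model of inexact backups. Section~\ref{sec:alg} derives TDPP. Section~\ref{sec:approx} states the upper and lower bounds and then turns to sampling and function approximation. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:disc} discusses what remains open. The main proofs are in the appendices.

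\section{Preliminaries}\label{sec:prelim}

For a function $f$ on a finite set, $\|f\|$ is its $\ell_\infty$-norm, and $\|f\|_{p,\mu}=(\sum_y\mu(y)|f(y)|^p)^{1/p}$ for a distribution $\mu$. Inequalities between functions are pointwise, and $z_+=\max\{z,0\}$.

\subsection{Markov Decision Processes}

A discounted Markov decision process (MDP) has states $\X$, actions $\A$, a transition kernel $P$, a reward function $r$ on $\Z=\X\times\A$, and a discount factor $\gamma$. The following assumption is in force throughout.

\begin{asm}[Finite MDP]
The sets $\X$ and $\A$ are finite, $0<\gamma<1$, and $\|r\|\le\Rm$ for some $\Rm>0$. We put $L=|\A|$, $H=1/(1-\gamma)$ and $\Vm=H\Rm$.
\end{asm}

We write $(PV)(x,a)=\sum_yP(y|x,a)V(y)$ and $(\M Q)(x)=\max_aQ(x,a)$. A policy $\pi$ has value function $V^\pi$ and action-value function $Q^\pi=r+\gamma PV^\pi$. A stationary policy induces a kernel $P^\pi$ on $\Z$. We fix a deterministic optimal policy $\pi^*$, with values $V^*$ and $Q^*$. The \emph{performance loss} of $\pi$ satisfies
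\begin{equation}\label{eq:trivial}
\|Q^*-Q^\pi\|\le\gamma\|V^*-V^\pi\|\le2\gamma\Vm .
\end{equation}

\subsection{Inexact Backups}

At round $k=1,2,\dots$, a method chooses a \emph{query} $u_k:\X\to\mathbb R$ and receives the \emph{answer}
\begin{equation}\label{eq:oracle}
q_k=r+\gamma Pu_k+\epsilon_k .
\end{equation}
It has no other access to $r$ and $P$. The error $\epsilon_k:\Z\to\mathbb R$ may depend in any way on the MDP and on the queries made so far. We define
\[
E_k=\sum_{j=1}^k\epsilon_j,\qquad B_k=\max_{1\le j\le k}\|E_j\|.
\]
The size of the queries matters, because a sampling or regression error usually grows with $\|u_k\|$. We therefore bound the queries as well as the loss.

\section{Transported Dynamic Policy Programming}\label{sec:alg}

We first locate the source of the $1/k$ term of DPP and then modify the recursion to remove it.

\subsection{From the DPP Recursion to TDPP}

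With the max operator in place of the soft-max, approximate DPP is the recursion
\begin{equation}\label{eq:O}
\Psi_k=\mathcal O\Psi_{k-1}+\epsilon_k,\qquad \mathcal O\Psi=\Psi-\M\Psi+r+\gamma P\M\Psi,
\end{equation}
which we start from $\Psi_0=0$. Its queries are $u_k=\M\Psi_{k-1}$, and its policy is greedy for $\Psi_k$.

For any method, let $Q_k=\frac1k\sum_{j\le k}q_j$ be the mean answer and $V_{k-1}=\frac1k\sum_{j\le k}u_j$ the mean query. Since an exact backup is affine in the query,
\begin{equation}\label{eq:mean}
Q_k=r+\gamma PV_{k-1}+E_k/k .
\end{equation}
For DPP we have $\Psi_k=k(Q_k-V_{k-1})$, and hence $V_k=\frac{k}{k+1}\M Q_k$. Thus the averaging comes from \eqref{eq:mean}, while the slow convergence comes from the factor $k/(k+1)$. We keep the former and discard the latter, in three steps.

\textbf{(i)} Any desired $V_k$ becomes the mean query if we ask
\begin{equation}\label{eq:transport}
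u_{k+1}=V_k+k(V_k-V_{k-1}).
\end{equation}
This is the implicit gradient transport of \citet{Arnold19}, applied to backups.

\textbf{(ii)} Equation \eqref{eq:transport} multiplies each change of $V_k$ by $k$. To keep the queries bounded, we move towards $\M Q_k$ by at most $s_k$ upwards and at most $d_k$ downwards, with both limits of order at most $\Vm/k$.

\textbf{(iii)} A greedy policy can lose $H$ times the error of the value estimate. We therefore change the action at $x$ only when $V_k(x)\le\M Q_k(x)$.

Algorithm~\ref{alg} combines these steps. As for DPP, its memory and its work per round, apart from the backup, are $O(|\Z|)$.

\begin{algorithm}[ht]
\caption{(TDPP) Transported dynamic policy programming}\label{alg}
\KwIn{$\gamma$, $\Vm$, a constant function $V_0$, and a rule for the limits $d_k,s_k\ge0$}
$u_1:=V_0$, $Q_0:=0$, and $\pi_0$ is any deterministic policy\;
\For{$k=1,2,\dots$}{
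query $u_k$, receive $q_k$, and set $Q_k:=\frac{k-1}{k}Q_{k-1}+\frac1kq_k$\;
compute $d_k$ and $s_k$\;
\For{each $x\in\X$}{
$V_k(x):=$ the point of $[V_{k-1}(x)-d_k,\,V_{k-1}(x)+s_k]\cap[-\Vm,\Vm]$ nearest to $\M Q_k(x)$\;
\eIf{$V_k(x)\le\M Q_k(x)$}{choose $\pi_k(x)\in\arg\max_aQ_k(x,a)$\;}{$\pi_k(x):=\pi_{k-1}(x)$\;}
}
$u_{k+1}:=V_k+k(V_k-V_{k-1})$\;
}
\end{algorithm}

The delicate choice is the downward limit $d_k$. If it is too small, actions selected during the early, noisy rounds are never revised. If it is too large, we are back to the greedy policy. The right size depends on the unknown errors, so we estimate it from the answers. The \emph{default rule} is
\begin{equation}\label{eq:default}
V_0=-\Vm,\qquad
s_k=\begin{cases}0,&k<H,\\4\Vm/k,&k\ge H,\end{cases}\qquad
d_k=\min\{s_k,\kappa_kD_k\},
\end{equation}
where
\[
\kappa_k=\min\Big\{\tfrac12,\sqrt{H/k}\Big\},\qquad
D_k=\max_{x\in\X}\big[V_{k-1}(x)-Q_k(x,\pi_{k-1}(x))\big]_+ .
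\]
In words, the values may fall by only a fraction of the largest decrease that the current policy calls for.

\subsection{Performance Guarantee}

The two recursions already differ when the backups are exact.

\begin{prop}\label{prop:exact}
Suppose that all errors are zero, and let $k\ge1$. TDPP with the default rule has loss at most $6\gamma^k\Vm$ at round $k$ on every MDP. There is an MDP with four states and two actions on which the DPP recursion \eqref{eq:O} has loss $\gamma^2\Rm/(2k)$ at round $k$.
\end{prop}
\begin{proof} See Appendix~\ref{app:exact}. \end{proof}

So a geometric bound requires a change to the recursion, and cannot come from a finer analysis of \eqref{eq:O}.

\section{Transported Dynamic Policy Programming with Approximation}\label{sec:approx}

We now allow arbitrary errors. We begin with the $\ell_\infty$-norm bounds and their optimality. We then consider sampled backups and errors measured in weighted norms.

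\subsection{Optimal $\ell_\infty$-Norm Performance-Loss Bounds}

\begin{theorem}[Performance loss of approximate TDPP]\label{thm:main}
Run Algorithm~\ref{alg} with the default rule. For every sequence of errors and every $k\ge1$, we have $\|u_k\|\le5\Vm$ and
\[
\|Q^*-Q^{\pi_k}\|\le6\gamma^k\Vm+\bigg(2+\frac{70}{\sqrt{(1-\gamma)k}}\bigg)\frac{\gamma}{1-\gamma}\,\frac{B_k}{k}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The sequences $B_k/k$ and $\|E_k\|/k$ have the same upper limit, which gives the following.

\begin{corollary}[Asymptotic performance loss]\label{cor:asym}
With the default rule and $\bar\varepsilon=\limsup_k\|E_k\|/k$,
\[
\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma}{1-\gamma}\,\bar\varepsilon .
\]
\end{corollary}

Compared with \eqref{eq:dpp}, the coefficient of $B_k/k$ drops from order $H^2$ to order $H$. Compared with \eqref{eq:kl}, the first term falls below a tolerance $\varepsilon$ after $H\log(6\Vm/\varepsilon)$ rounds instead of $4H\Vm/\varepsilon$ rounds. Moreover, Theorem~\ref{thm:main} does not assume bounded answers. That assumption can be enforced by clipping the answers, but the clipped amounts then become part of the errors and need not cancel.

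If a bound on the average errors is available, the result can be made exact. We call a nonincreasing sequence $b=(b_j)_{j\ge1}$ of positive numbers an \emph{envelope}. The errors \emph{respect} $b$ if $\|E_j\|/j\le b_j$ at every round $j$. Define
\begin{equation}\label{eq:c}
c_k=\gamma^k\Vm+\sum_{j=1}^k\gamma^{k-j}\min\{\Rm,b_j\},\qquad k\ge0.
\end{equation}

\begin{theorem}[Performance loss under a known envelope]\label{thm:tuned}
Run Algorithm~\ref{alg} with $V_0=0$ and $d_k=s_k=c_{k-1}-c_k$. If the errors respect $b$, then for every $k\ge1$,
\[
\|Q^*-Q^{\pi_k}\|\le2\gamma c_k .
\]
The queries satisfy $\|u_k\|\le\Vm+k\Rm$. If $jb_j$ is nondecreasing, they satisfy $\|u_k\|\le2\Vm$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:tuned}. \end{proof}

In the matching lower bound, a method may be randomized, may know $b$ and $k$, and has unlimited memory and computation. It may return a stochastic or history-dependent policy.

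\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\gamma$, $\Rm$, an envelope $b$, a round $k\ge1$, a radius $0<\Lambda<\infty$ and $\theta\in(0,1)$. There are finite sets $\X$ and $\A$ with the following property. For every method that makes $k$ queries of norm at most $\Lambda$ and returns a policy $\pi$, there are an MDP on $\X$ and $\A$, and a rule for the errors which always respects $b$, such that
\[
\mathbb E\|Q^*-Q^\pi\|\ge(1-\theta)\,2\gamma c_k .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Thus $2\gamma c_k$ is the exact minimax loss over finite MDPs, for any query radius that accommodates Theorem~\ref{thm:tuned}. One run of TDPP attains it at all rounds simultaneously.

Two envelopes explain the form of Theorem~\ref{thm:main}. First take $b_j=B/j$, which expresses the condition $B_k\le B$. Then
\[
2\gamma c_k\ge\max\Big\{2\gamma^{k+1}\Vm,\ \frac{2\gamma}{1-\gamma}\min\{\Rm,B/k\}\Big\}.
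\]
Hence the rate $\gamma^k$ and the constant $2$ are optimal. In view of \eqref{eq:trivial}, for $\gamma\ge1/2$ the default rule is also within an absolute factor of the minimax loss for every $k$ and $B$.

Next take $b_j=\Rm$ for $j<k$, with $b_k$ arbitrarily small. Then $2\gamma c_k\ge2\gamma^2\Vm$. So, without a further assumption such as the one behind \eqref{eq:kl}, $B_k$ cannot be replaced by the last sum $\|E_k\|$.

\subsection{Reinforcement Learning with TDPP}

Suppose that $\epsilon_j=\epsilon_j'+\epsilon_j''$, where $\|\epsilon_j'\|\le\zeta$ and each $\epsilon''_j(x,a)$ is centered and $\sigma$-sub-Gaussian given the past. The maximal Azuma--Hoeffding inequality and a union bound give $B_k\le k\zeta+\sigma\sqrt{2k\log(2|\Z|/\delta)}$ with probability at least $1-\delta$. Theorem~\ref{thm:main} then yields the following.

\begin{corollary}[Bias and noise]\label{cor:rl}
Under this condition, for each $k\ge1$ and $\delta\in(0,1)$, TDPP with the default rule satisfies, with probability at least $1-\delta$,
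\[
\|Q^*-Q^{\pi_k}\|\le6\gamma^k\Vm+\Big(2+70\sqrt{H/k}\Big)\gamma H\bigg(\zeta+\sigma\sqrt{\frac{2\log(2|\Z|/\delta)}{k}}\bigg).
\]
\end{corollary}

With a generative model, we take $q_k(x,a)=r(x,a)+\frac\gamma N\sum_{i=1}^Nu_k(y_i)$, where $y_1,\dots,y_N$ are fresh samples from $P(\cdot|x,a)$. The queries are bounded on every sample path, so the corollary applies with $\zeta=0$ and $\sigma=5\Vm/\sqrt N$. For $k\ge H$, the order of the noise term then depends on $k$ and $N$ only through the total sample size $kN$. All the samples can therefore be spent in $O(H\log(\Vm/\varepsilon))$ rounds when the target loss is $\varepsilon\le\Vm/2$.

\subsection{Weighted-Norm Bounds for Function Approximation}

Regression controls errors in weighted norms, and the limits of Algorithm~\ref{alg} are designed for the $\ell_\infty$-norm. For this setting we give a second way to remove the $1/k$ term. Run DPP for $m\ge1$ rounds, and afterwards inflate the action preferences slightly before each update:
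\begin{equation}\label{eq:inflate}
\Psi_0=0,\qquad\Psi_k=\mathcal O(\alpha_k\Psi_{k-1})+\epsilon_k,\qquad
\alpha_k=\begin{cases}1,&k\le m,\\\gamma^{-1/2},&k>m.\end{cases}
\end{equation}
Here $\epsilon_k$ may be the error made in fitting $\mathcal O(\alpha_k\Psi_{k-1})$. The queries are $u_k=\alpha_k\M\Psi_{k-1}$, and $q_k$ is given by \eqref{eq:oracle}. Define
\[
w_j=\gamma^{(j-m)_+/2},\qquad
\tilde\epsilon_k=\frac{\sum_{j=1}^kw_j\epsilon_j}{\sum_{j=1}^kw_j},\qquad
K^\pi=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}(P^\pi)^t .
\]

\begin{theorem}[Componentwise and $\ell_p$-norm performance loss]\label{thm:lp}
Let $k\ge m$ and let $\pi_k$ be a deterministic greedy policy for $\Psi_k$ in \eqref{eq:inflate}. Then
\[
0\le Q^*-Q^{\pi_k}\le\gamma H\big(K^{\pi_k}-K^{\pi^*}\big)\tilde\epsilon_k+\rho_k,
\qquad\rho_k=\frac{2\gamma^2H\|q_k\|}{m}\,\gamma^{(k-m)/2},
\]
and $\|q_k\|\le2H(\Rm+\max_{j\le k}\|\epsilon_j\|)$. If the distributions $\nu$ and $\mu$ on $\Z$ satisfy $\nu K^\pi\le C\mu$ for every deterministic stationary $\pi$, then for $p\ge1$,
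\[
\|Q^*-Q^{\pi_k}\|_{p,\nu}\le\frac{2\gamma\,C^{1/p}}{1-\gamma}\max_{m\le j\le k}\frac{\|E_j\|_{p,\mu}}{m}+\rho_k .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lp}. \end{proof}

For $m=k$ this recovers the componentwise bound behind \eqref{eq:kl}. For $m=k/2$ the error term is still a single average of the errors, and the remainder gains the factor $2\gamma^{k/4}$.

\section{Related Work}\label{sec:related}

Error averaging is also the basis of speedy Q-learning \citep{Azar11}, conservative value iteration \citep{Kozuno19} and mirror descent value iteration \citep{Vieillard20}. The last two have a parameter that interpolates between the rate of AVI and the averaging of DPP. Theorem~\ref{thm:main} obtains both at once. \citet{Scherrer12} reach the coefficient $2\gamma/(1-\gamma)$ with non-stationary policies, but it multiplies the largest individual error.

Several parts of Algorithm~\ref{alg} have precedents. The extrapolation \eqref{eq:transport} is due to \citet{Arnold19}, and speedy Q-learning uses a related correction. \citet{Jin24} limit the movement of the value iterates. \citet{Sidford18} certify a stationary policy by changing an action only when its value improves. \citet{Chen26} combine slow updates with such a certificate, built from shifted value estimates and known confidence bounds. Our contributions are the use of these devices for arbitrary accumulated errors with bounded queries, the rule \eqref{eq:default} that makes confidence bounds unnecessary, the exact minimax loss, and the rescaled recursion \eqref{eq:inflate}.

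Lower bounds of order $\gamma^k$ for exact backups are known for methods whose iterates obey a span condition \citep{Goyal23,Lee23}. Theorem~\ref{thm:lower} also uses a chain. We hide it by a random relabelling of the states, in the spirit of the random rotations of \citet{Woodworth16}, and we match the rewards along it to the envelope.

A separate line of work studies sample complexity with a generative model \citep{Sidford18,Kozuno22,Jin24}. There, \citet{Chen26} attain the optimal order $\widetilde O(|\Z|H^3/\varepsilon^2)$ at every accuracy with a model-free method. These results rely on the variance structure of sampled transitions, and they do not address arbitrary errors.

\section{Discussion and Future Work}\label{sec:disc}

We have shown that a method can average its errors and still converge at the rate of value iteration, with a stationary deterministic policy and bounded queries. We have also determined exactly what loss a nonincreasing bound on the average errors can guarantee.

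The results have some limits. Optimality is meant in the worst case over an envelope. For particular error sequences, such as a large early error that is later cancelled, the bounds in terms of recent sums in \eqref{eq:dpp} and \eqref{eq:kl} can be smaller than \eqref{eq:main}. The lower bound concerns methods that see the MDP only through \eqref{eq:oracle}. Corollary~\ref{cor:rl} uses no variance information, so for $\Rm=1$ it gives $\widetilde O(|\Z|H^4/\varepsilon^2)$ samples, a factor $H$ above the optimum for a generative model.

We have not optimized the constants $6$ and $70$, and we do not know whether the exact value $2\gamma c_k$ can be attained without knowing $b$. It would also be useful to have a weighted-norm bound with the full rate $\gamma^k$ and no switching round $m$.

\appendix

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

The first claim is the case $B_k=0$ of Theorem~\ref{thm:main}.

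For the second, take states $x_0,x,y,z$. The state $z$ is absorbing with reward $0$. Both actions at $y$ give reward $\Rm$ and lead to $z$. Both actions at $x_0$ give reward $0$ and lead to $x$. At $x$, action $1$ gives reward $\gamma\Rm(1-\frac1{2k})$ and leads to $z$, while action $2$ gives reward $0$ and leads to $y$. So action $2$ is better by $\gamma\Rm/(2k)$.

For $j\ge1$ we have $\M\Psi_j(z)=0$ and $\M\Psi_j(y)=\Rm$. Hence
\[
\Psi_k(x,1)-\Psi_k(x,2)=k\gamma\Rm\Big(1-\frac1{2k}\Big)-(k-1)\gamma\Rm>0 .
\]
Thus $\pi_k(x)=1$, and the loss, attained at $x_0$, is $\gamma^2\Rm/(2k)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:transport}, the queries of Algorithm~\ref{alg} satisfy $\sum_{j\le k}u_j=kV_{k-1}$, so \eqref{eq:mean} holds. We measure how far $V_j$ lies below $V^*$, and by how much it exceeds its own backup under $\pi_j$:
\[
\ell_j=\max_x[V^*(x)-V_j(x)]_+,\qquad
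g_j(x)=V_j(x)-(r+\gamma PV_j)(x,\pi_j(x)),\qquad
G_j=\max_x[g_j(x)]_+ .
\]
Put $e_j=\|E_j\|/j$. We say that $x$ \emph{slides} at round $j$ if $\M Q_j(x)<V_j(x)=V_{j-1}(x)-d_j$.

Lemma~\ref{lem:step} reduces the loss to $\ell_k$ and $G_k$, and Lemma~\ref{lem:speed} is a scalar estimate. Lemmas~\ref{lem:ell} and~\ref{lem:G} then bound $\ell_k$ and $G_k$ under the default rule.

\begin{lemma}\label{lem:step}
For any limits $d_j,s_j\ge0$, any $V_0$ with $\|V_0\|\le\Vm$, and any $j\ge1$:
\begin{enumerate}
\item[(a)] $\|Q^*-Q^{\pi_j}\|\le\gamma(\ell_j+HG_j)$.
\item[(b)] $\ell_j\le\max\{\gamma\ell_{j-1}+e_j,\ \ell_{j-1}-s_j\}$.
\item[(c)] If $x$ slides at round $j$, then $g_j(x)\le g_{j-1}(x)-d_j/H$. Otherwise $g_j(x)\le e_j+\gamma d_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference $V_j-V^{\pi_j}$ is the expected discounted sum of $g_j$ along a trajectory of $\pi_j$. So it is at most $HG_j$, and we apply \eqref{eq:trivial}.

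(b) By \eqref{eq:mean}, $\M Q_j\ge V^*-\gamma\ell_{j-1}-e_j$. Also $V_j\ge\min\{\M Q_j,\,V_{j-1}+s_j,\,\Vm\}$ and $\Vm\ge V^*$.

(c) At every state $V_j\ge V_{j-1}-d_j$, so $\gamma PV_j\ge\gamma PV_{j-1}-\gamma d_j$. A sliding state keeps its action and its value falls by exactly $d_j$, which gives the first claim.

If $x$ does not slide, then either $V_j(x)\le\M Q_j(x)$ or $V_j(x)=-\Vm$. In the first case $\pi_j(x)$ is greedy, so $V_j(x)\le(r+\gamma PV_{j-1})(x,\pi_j(x))+e_j$ and $g_j(x)\le e_j+\gamma d_j$. In the second case $g_j(x)\le0$, because $r+\gamma PV_j\ge-\Vm$.
\end{proof}

\begin{lemma}\label{lem:speed}
Let $n\ge1$ and $f_j=\gamma f_{j-1}+\beta_j$ for $j\ge n$, where $f_{n-1}/H\ge\beta_n\ge\beta_{n+1}\ge\dots\ge0$. Then $\Delta_j=f_{j-1}-f_j$ lies in $[0,f_{n-1}/H]$ for $j\ge n$. If $j\beta_j$ is nondecreasing, then also
\[
j\Delta_j\le\max\{1,n/H\}\,f_{n-1}.
\]
\end{lemma}

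\begin{proof}
We have $\Delta_j=f_{j-1}/H-\beta_j$, so $\Delta_n\ge0$. For $j>n$ we also have $\Delta_j=\gamma\Delta_{j-1}+\beta_{j-1}-\beta_j$. These identities prove the first claim, and the second for $j=n$.

For $j>n$, the extra hypothesis gives $j(\beta_{j-1}-\beta_j)\le\beta_{j-1}=(1-\gamma)f_{j-1}-\gamma\Delta_{j-1}$. Therefore
\[
j\Delta_j\le\gamma(j-1)\Delta_{j-1}+(1-\gamma)f_{n-1},
\]
and the second claim follows by induction.
\end{proof}

For the rest of this appendix we use the default rule. Fix $k\ge H$ and put
\[
B=B_k,\qquad n=\lceil H\rceil,\qquad t_j=\sqrt{H/j}.
\]
Then $e_j\le B/j$ for all $j\le k$.

\begin{lemma}\label{lem:ell}
We have $\ell_k\le2\gamma^{k-n+1}\Vm+(1+3t_k)HB/k$.
\end{lemma}

\begin{proof}
Define $f_j$ as in Lemma~\ref{lem:speed}, with $f_{n-1}=2\Vm$ and $\beta_j=\min\{2\Rm,B/j\}$. Since $n\le2H$, that lemma gives $f_{j-1}-f_j\le4\Vm/j=s_j$.

We show by induction that $\ell_j\le f_j$ for $n-1\le j\le k$. If $j=n-1$ or $B/j\ge2\Rm$, then $f_j=2\Vm\ge\ell_j$. Otherwise $e_j\le\beta_j$, and Lemma~\ref{lem:step}(b) gives $\ell_j\le\max\{f_j,f_{j-1}-s_j\}=f_j$. It follows that
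\[
\ell_k\le2\gamma^{k-n+1}\Vm+B\sum_{j=n}^k\frac{\gamma^{k-j}}{j}.
\]
Now use the identity $\frac1j=\frac1k+\frac{k-j}{k^2}+\frac{(k-j)^2}{k^2j}$, together with $j\ge H$, $\sum_ii\gamma^i\le H^2$ and $\sum_ii^2\gamma^i\le2H^3$. The sum is at most $(1+3t_k^2)H/k$, and $t_k\le1$.
\end{proof}

\begin{lemma}\label{lem:G}
Let $h_j=(1+66t_j)B/j$. Then $G_j\le h_j$ for every $1\le j\le k$ such that $B\le j\Rm$.
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, the observed quantity $D_j$ estimates $G_{j-1}$:
\begin{equation}\label{eq:D}
|D_j-G_{j-1}|\le B/j .
\end{equation}

\emph{Step 1: early rounds.} For $j<H$ we have $V_j=-\Vm$, so $G_j=0$. For $j\ge H$, Lemma~\ref{lem:step}(c), \eqref{eq:D} and $\kappa_j\le1/2$ give
\[
G_j\le\max\Big\{G_{j-1},\ \frac{3B}{2H}+\frac{G_{j-1}}2\Big\}.
\]
Hence $G_j\le3B/H$ for all $j\le k$. For $j\le8H$ this is at most $24B/j$, and so at most $h_j$, because $1+66/\sqrt8>24$.

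\emph{Step 2: a bound from the range of the values.} We claim that
\begin{equation}\label{eq:range}
G_j\le B/j+6\Rm t_j\qquad\text{if }8H<j\le k\text{ and }B\le j\Rm .
\end{equation}
Fix $x$. Call a round $i$ \emph{saturated} if $x$ slides at round $i$ and $d_i=s_i$. The interval $[j/2,j]$ contains more than $j/2$ rounds, and $s_i\ge4\Vm/j$ in each of them. They cannot all be saturated, since the value at $x$ would then fall by more than $2\Vm$.

Let $i$ be the last unsaturated round in this interval. As $i>4H$, we have $\kappa_i=t_i$. If $x$ does not slide at round $i$, then $g_i(x)\le B/i+s_i$. If it slides, then $t_iD_i=d_i<s_i$, and \eqref{eq:D} gives $g_i(x)\le G_{i-1}\le B/i+s_i/t_i$. In both cases,
\[
g_i(x)\le B/i+s_i/t_i=B/i+4\Rm t_i\le B/i+6\Rm t_j .
\]
The rounds $i+1,\dots,j$ are saturated. Since $B/i\le2\Rm$, Lemma~\ref{lem:step}(c) gives
\[
g_i(x)-g_j(x)\ge(j-i)\frac{4\Rm}{j}\ge\frac{(j-i)B}{ij}=\frac Bi-\frac Bj .
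\]
This proves \eqref{eq:range}.

\emph{Step 3: induction on $j$.} Step 1 proves the lemma for $j\le8H$. Step 2 proves it for $j>8H$ when $B/j\ge\Rm/11$. Suppose, then, that $j>8H$ and $B/j<\Rm/11$. In this case
\[
j\ge9,\qquad \kappa_j=t_j,\qquad t_{j-1}\le\frac38,\qquad\frac{B}{j-1}\le\frac{9\Rm}{88}.
\]
In particular, the induction hypothesis applies to $j-1$ and gives $G_{j-1}\le h_{j-1}\le29B/j$. From $(1-1/j)^{3/2}\ge1-3/(2j)$ we obtain
\begin{equation}\label{eq:hdiff}
h_{j-1}-h_j\le\frac{(1+99t_{j-1})B}{j(j-1)}\le\frac{39B}{j(j-1)} .
\end{equation}
Fix $x$. We apply Lemma~\ref{lem:step}(c) in three cases.

If $x$ does not slide, then by \eqref{eq:D},
\[
g_j(x)\le B/j+t_j(h_{j-1}+B/j)\le(1+30t_j)B/j\le h_j .
\]
If $x$ slides and $d_j=s_j$, then $g_j(x)\le h_{j-1}-4\Rm/j$. This is at most $h_j$ by \eqref{eq:hdiff}, because $39\cdot9/88<4$.

If $x$ slides and $d_j=t_jD_j$, then \eqref{eq:D} and $t_j/H\le1$ give
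\[
g_j(x)\le G_{j-1}-\frac{t_j}{H}\Big(G_{j-1}-\frac Bj\Big)
\le h_{j-1}-\frac{t_j}{H}\Big(h_{j-1}-\frac Bj\Big)
\le h_{j-1}-\frac{66B}{j(j-1)} .
\]
The last step uses $h_{j-1}-B/j\ge66t_jB/(j-1)$ and $t_j^2=H/j$. By \eqref{eq:hdiff}, again $g_j(x)\le h_j$.
\end{proof}

We can now prove the theorem. Since $d_j\le s_j\le4\Vm/j$, equation \eqref{eq:transport} gives $\|u_{j+1}\|\le5\Vm$, and $\|u_1\|=\Vm$. Next, $n-2<H-1$ and
\[
\gamma^{-(H-1)}=\Big(1+\frac1{H-1}\Big)^{H-1}<3,
\]
so $2\gamma^{k-n+2}\le6\gamma^k$ for every $k$.

If $k<H$, then $k\le n-1$, and \eqref{eq:trivial} bounds the loss by $2\gamma\Vm\le2\gamma^{k-n+2}\Vm$. If $B_k>k\Rm$, the claimed bound exceeds $2\gamma\Vm$, and \eqref{eq:trivial} applies again. In the remaining case, Lemmas~\ref{lem:step}(a), \ref{lem:ell} and~\ref{lem:G} give
\[
\|Q^*-Q^{\pi_k}\|\le2\gamma^{k-n+2}\Vm+(2+69t_k)\frac{\gamma HB_k}{k},
\]
which implies the theorem. \qed

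\section{Proof of Theorem~\ref{thm:tuned}}\label{app:tuned}

Put $\beta_j=\min\{\Rm,b_j\}$, so that $c_0=\Vm$ and $c_j=\gamma c_{j-1}+\beta_j$. By Lemma~\ref{lem:speed} with $n=1$, the limits $d_j=s_j$ lie in $[0,\Rm]$. If $jb_j$ is nondecreasing, so is $j\beta_j$, and then $js_j\le\Vm$. Both bounds on the queries follow from \eqref{eq:transport}.

We show by induction that $\ell_j\le c_j$ and $G_j\le c_j/H$. If $j=0$ or $b_j\ge\Rm$, then $c_j=\Vm$ and $V_j=0$, and both inequalities are immediate. Otherwise $e_j\le\beta_j$. Lemma~\ref{lem:step}(b) gives
\[
\ell_j\le\max\{\gamma c_{j-1}+\beta_j,\ c_{j-1}-s_j\}=c_j .
\]
By Lemma~\ref{lem:step}(c), a sliding state has $g_j(x)\le(c_{j-1}-d_j)/H=c_j/H$. Every other state has
\[
g_j(x)\le\beta_j+\gamma(c_{j-1}-c_j)=c_j/H .
\]
This completes the induction, and Lemma~\ref{lem:step}(a) gives the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

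We build two chains with opposite rewards and hide them in a large set of states. The errors let the method uncover only one level of the chains per round, starting from the far end.

\emph{The MDP.} Put $\beta_0=\Rm$ and $\beta_i=\min\{\Rm,b_i\}$ for $i\ge1$, and fix $\xi\in(0,\beta_k)$. The states are $x_{\rm in}$, $x_{\rm root}$ and a set $Y$ of size $2kN$. Partition $Y$ uniformly at random into sets $Y_i^\tau$ of size $N$, where $0\le i\le k-1$ and $\tau\in\{+1,-1\}$. Independently, choose an action $a^\circ$ uniformly among the $L$ actions. The rewards and transitions are as follows.
\begin{itemize}
\item In $Y_i^\tau$, every action gives reward $\tau(\beta_i-\xi)$. For $i\ge1$ the next state is uniform on $Y_{i-1}^\tau$. The states of $Y_0^\tau$ are absorbing.
\item At $x_{\rm root}$, action $a$ gives reward $\tau(\beta_k-\xi)$ and leads to a uniform state of $Y_{k-1}^\tau$, where $\tau=+1$ if $a=a^\circ$ and $\tau=-1$ otherwise.
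\item At $x_{\rm in}$, every action gives reward $0$ and leads to $x_{\rm root}$.
\end{itemize}
We assign level $i$ to the states of $Y_i^\tau$, level $k$ to $x_{\rm root}$, and level $0$ to $x_{\rm in}$.

By \eqref{eq:c}, the action values at $x_{\rm root}$ are $\pm(c_k-H\xi)$ under every policy, with the plus sign only for $a^\circ$. Let $\pi(a^\circ)$ be the probability that $\pi$ selects $a^\circ$ at $x_{\rm root}$, after a fixed first action at $x_{\rm in}$. Then
\begin{equation}\label{eq:rootloss}
\|Q^*-Q^\pi\|\ge2\gamma(c_k-H\xi)\big(1-\pi(a^\circ)\big).
\end{equation}

\emph{Idealized answers.} For $1\le j\le k$, let $U_j$ be the set of states of $Y$ of level at least $j-1$, and let $\bar u_j$ be the mean of $u_j$ over $U_j$. With $E_0=0$, consider the answers
\[
q_j(x,a)=\begin{cases}
\gamma\bar u_j,&\text{if $x$ has level at least $j$},\\
(r+\gamma Pu_j)(x,a)-E_{j-1}(x,a),&\text{otherwise}.
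\end{cases}
\]
In the second case $E_j(x,a)=0$.

Fix the random seed of the method. At a state of level below $j$, the answer $q_j$ is determined by the queries so far, the earlier answers, and the rewards and transitions at that state. By induction on $j$, the query $u_j$ is therefore a function of the sets $Y_i^\tau$ with $i\le j-2$, and the answer $q_j$ is a function of those with $i\le j-1$. None of the $k$ answers depends on $a^\circ$. So $\mathbb E\,\pi(a^\circ)=1/L$ in this idealized run.

\emph{Size of the errors.} Condition on the seed and on the sets $Y_i^\tau$ with $i\le j-2$. Then $u_j$ and $U_j$ are fixed, and each remaining $Y_i^\tau$ is a uniform $N$-element subset of $U_j$. Hoeffding's inequality holds for sampling without replacement \citep[Section~6]{Hoeffding63}. Hence the mean of $u_j$ over such a set differs from $\bar u_j$ by more than $\xi$ with probability at most $2\exp(-N\xi^2/(2\Lambda^2))$. By a union bound, all these differences, over all $j\le k$, are at most $\xi$ outside an event of probability at most
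\[
p_0=4k^2\exp\big(-N\xi^2/(2\Lambda^2)\big).
\]
Outside this event, let $x$ have level $i\ge1$. In each round $j\le i$, its successors are uniform on a set of level $i-1\ge j-1$, so
\[
|\epsilon_j(x,a)|\le\beta_i-\xi+\gamma\xi\le\beta_i .
\]
Thus $|E_j(x,a)|\le j\beta_i\le jb_j$ for $j\le i$. At every state, $E_j(x,a)=0$ once $j$ exceeds its level. So the errors respect $b$.

\emph{The actual answers.} Give the idealized answer as long as doing so respects $b$. From the first round in which it would not, and after round $k$, set $\epsilon_j=-E_{j-1}$. This rule always respects $b$. The resulting run agrees with the idealized one except with probability at most $p_0$, so $\mathbb E\,\pi(a^\circ)\le1/L+p_0$.

By \eqref{eq:rootloss}, the expected loss, averaged over the random MDP, is at least
\[
2\gamma(c_k-H\xi)(1-1/L-p_0).
\]
Some realization of the MDP attains at least this average. Choosing $\xi$ small, and then $L$ and $N$ large, makes it at least $(1-\theta)2\gamma c_k$. These choices do not depend on the method. \qed

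\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

We show that $\pi_k$ is exactly optimal for a perturbed reward. Put $W_k=\sum_{j=1}^kw_j$ and $F_k=\sum_{j=1}^kw_j\M\Psi_j$. Since $w_j\alpha_j=w_{j-1}$, equation \eqref{eq:inflate} gives
\[
w_j\Psi_j-w_{j-1}\Psi_{j-1}=w_j(r+\epsilon_j)+w_{j-1}\big(\gamma P\M\Psi_{j-1}-\M\Psi_{j-1}\big).
\]
Summing over $1\le j\le k$, we obtain
\[
\widetilde Q:=\frac{w_k\Psi_k+F_{k-1}}{W_k}=r+\tilde\epsilon_k+\gamma P\frac{F_{k-1}}{W_k}.
\]
The function $F_{k-1}$ does not depend on the action. So $\pi_k$ is greedy for $\widetilde Q$, and $\M\widetilde Q=F_k/W_k$. Therefore
\[
\widetilde Q=r+\phi+\gamma P\M\widetilde Q,\qquad\text{where}\quad
\phi=\tilde\epsilon_k-\frac{\gamma w_k}{W_k}P\M\Psi_k .
\]
This is the Bellman optimality equation for the reward $r+\phi$, so $\pi_k$ is optimal for that reward. We compare it with $\pi^*$, using $(I-\gamma P^\pi)^{-1}=I+\gamma HK^\pi$, and find
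\[
Q^*-Q^{\pi_k}\le\gamma H\big(K^{\pi_k}-K^{\pi^*}\big)\phi .
\]

Next, $\Psi_j=\alpha_j(\Psi_{j-1}-\M\Psi_{j-1})+q_j$. At each state the first term is nonpositive, and it vanishes for some action. Hence $\|\M\Psi_j\|\le\|q_j\|$. The kernels $K^\pi$ are stochastic and $W_k\ge m$, so the componentwise bound follows.

With $q_0=0$, the same inequality gives $\|q_j\|\le\Rm+\|\epsilon_j\|+\sqrt\gamma\,\|q_{j-1}\|$. Since $1/(1-\sqrt\gamma)\le2H$, this proves the bound on $\|q_k\|$.

Finally, Jensen's inequality gives $\|K^\pi\tilde\epsilon_k\|_{p,\nu}\le C^{1/p}\|\tilde\epsilon_k\|_{p,\mu}$. Summation by parts gives
\[
W_k\tilde\epsilon_k=\sum_{j=m}^{k-1}(w_j-w_{j+1})E_j+w_kE_k,
\]
which is a convex combination of $E_m,\dots,E_k$. Together with $W_k\ge m$, this proves the $\ell_p$-norm bound. \qed

\end{document}
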